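# The Optimal Astuteness of Feature Selection Explainers for Lipschitz Prediction Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many explanations of black-box models are short lists of features, and similar inputs should receive the same list. Khan et al. (2024) bounded the *astuteness* of feature attribution explainers through the smoothness of the predictor. Their bounds grow with the number of features $d$ and do not cover discrete explanations. We determine how far such guarantees extend to explainers that select $k$ features scoring within $\varepsilon$ of the best subset. For predictors that are $L$-Lipschitz in $\ell_p$, with $p$ finite, the optimal probability that a random pair within distance $r$ receives different lists is of order $\min\{1,\,p\,k^{\max\{1/p,1/2\}}Lr/\varepsilon\}$ in the worst case over all dimensions. The upper bound allows arbitrary feature interactions. The lower bound holds for every such explainer, with independent features. If the masked predictors are only probabilistically Lipschitz, with failure probability $\alpha$, the optimal rate becomes $\min\{1,\binom dk\alpha+k\log(d/k)Lr/\varepsilon\}$. This assumption therefore admits no dimension-free guarantee, even at $\alpha=0$.

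## 1 INTRODUCTION

The user of a complex model rarely reads an importance score for every feature. More often the user sees a few features that account for the prediction. Such a list should be robust. If two loan applicants with almost identical files are refused for different stated reasons, neither has much cause to trust the reasons.

Khan et al. (2024) measure robustness by *explainer astuteness*, the probability that a random pair of nearby inputs receives similar explanations. Their thesis is that smooth predictors lead to astute explainers. For SHAP, RISE and single-feature removal, they bound the change in the attributions by a multiple of $d^{1/p}L\|x-x'\|_p$. They also name feature selection explainers as part of their subject, but prove no bound for them. Among their limitations they observe that a discretizing explainer can separate arbitrarily close inputs, however smooth the predictor is.

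Every nonconstant feature selector has such jumps. Astuteness is a probability, however, so the relevant question is how rarely a selector can jump while still choosing good subsets. We answer this question up to absolute constants (Table 1).

| Assumption on the predictor | Optimal value of $1-\text{astuteness}$ |
|---|---|
| Lipschitz, $1\le p\le2$ | $k^{1/p}\,Lr/\varepsilon$ |
| Lipschitz, $2\le p\le\infty$ | $\sqrt k\,\min\{p,\log d\}\,Lr/\varepsilon$ |
| Probabilistically Lipschitz under each mask, $p<\infty$ | $\binom dk\alpha+k\log(d/k)\,Lr/\varepsilon$ |

*Table 1: Worst-case rates for $d\ge\max\{2k,k^{1.1}\}$, capped at 1 and up to absolute constants.*

**Contributions:**

- For every Lipschitz predictor and finite $p$, we construct a selector whose astuteness guarantee does not depend on $d$. The main case is $2<p<\infty$, where the earlier methods known to us all deteriorate as $d$ grows.
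- We prove a matching lower bound for all selectors. It holds for the random pairs that define astuteness, even when the selector knows the data distribution.
- We find the optimal rate under probabilistic Lipschitzness. At $p=2$ and $\alpha=0$, this relaxation already raises the coefficient from $\sqrt k$ to $k\log(d/k)$.

## 2 RELATED WORKS

**Explainers and their robustness.** Instance-wise feature selectors include L2X (Chen et al., 2018) and INVASE (Yoon et al., 2019). Lin et al. (2023) extend the attribution bounds of Khan et al. (2024) to other removal rules. Simpson et al. (2024) study the astuteness of LIME and gradient methods. Xue et al. (2023) certify that a prediction survives changes to the selected mask. We instead perturb the input and ask whether the mask changes.

**Stable selection.** Combining the exponential mechanism (McSherry and Talwar, 2007) with correlated sampling gives the coefficient $k\log(d/k)$ in our problem. For $k=1$, Epasto et al. (2020) obtain $O(\min\{p,\log d\})$ and prove it optimal at $p=\infty$. Steinke and Ullman (2017) show that privately selecting $k$ large coordinates requires order $\sqrt k\log d$ samples. Our lower bound borrows their idea of correlating the selected set with the perturbation. Goldberg et al. (2026) study the smoothness of the selection probabilities of individual items. In these last three works each item has its own score. Our scores are arbitrary Lipschitz functions of the selected features, and the whole list must agree.

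**Rounding in high dimensions.** Kindler et al. (2008) round vectors with bounded error in every coordinate and with disagreement probability proportional to Euclidean distance. Our upper bound for $p\le2$ is a direct application of their noise distribution. For $p>2$ that method gives the coefficient $k^{1/p}d^{1/2-1/p}$.

To remove $d$, we hide a good subset inside a sparse random set and stabilize only their union. Planting of this kind appears in proofs of the spread lemma (Mossel et al., 2022). Obtaining stability from a convex regularizer is also a standard idea; see, for example, Kothari et al. (2022). To our knowledge, the screening lemma and the recursion built on it are new.

## 3 ASTUTENESS OF FEATURE SELECTION

Throughout, $1\le p\le\infty$, $1\le k\le d/2$ and $L,r,\varepsilon>0$. Let $\mathcal K$ be the family of $k$-subsets of $[d]$, and let $N=\binom dk$. We write $x_S$ for $x$ with the coordinates outside $S$ set to zero. This is the masking used by Khan et al. (2024).

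A *close pair* consists of two independent samples $x,x'$ from the data distribution $\mathcal D$, conditioned on $\|x-x'\|_p\le r$. All maps are Borel, logarithms are natural unless a base is shown, and TV is total variation distance. The letters $c,C$ denote positive absolute constants.

A constant selector is perfectly robust, so we need a requirement on quality.

**Definition 1.** *Faithful selector:* A map $s:\mathbb R^d\to\mathcal K$ is $\varepsilon$-faithful to $f:\mathbb R^d\to\mathbb R$ if
$$f(x_{s(x)})\ge\max_{S\in\mathcal K}f(x_S)-\varepsilon\qquad\text{for all }x.$$

For example, $f$ may be the score of the class being explained. Section 4.4 treats the alternative goal of reproducing $f(x)$.

**Definition 2.** *Selector astuteness:* $A_r(s,\mathcal D)$ is the probability that $s(x)=s(x')$ for a close pair.

Distinct indicator vectors are at distance at least 1. Hence $A_r$ equals the explainer astuteness $A_{r,\lambda}$ of Khan et al. (2024), applied to the indicator of $s(x)$, for every $\lambda<1/r$.

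**Definition 3.** *Probabilistic Lipschitzness* (Mangal et al., 2020; Khan et al., 2024): A function $g$ is $(L,r,\alpha)$-probabilistically Lipschitz if a close pair satisfies $|g(x)-g(x')|\le L\|x-x'\|_p$ with probability at least $1-\alpha$.

## 4 THEORETICAL BOUNDS FOR SELECTORS

### 4.1 Astuteness for Lipschitz Predictors

Consider scores $f_S:\mathbb R^d\to\mathbb R$ indexed by a nonempty family $\mathcal S\subseteq\mathcal K$. Put
$$F(x)=\max_{S\in\mathcal S}f_S(x),\qquad \Delta(x,x')=\max_{S\in\mathcal S}|f_S(x)-f_S(x')|.$$
Call the scores *admissible* if $|f_S(x)-f_S(x')|\le\|(x-x')_S\|_p$ for all $S,x,x'$. The scores $f(x_S)$ of a 1-Lipschitz predictor are admissible.

A *kernel* assigns to each $x$ a distribution $\nu_x$ on $\mathcal S$. Its *regret* and *sensitivity* are, respectively,
$$\sup_x\ \mathbb E_{S\sim\nu_x}[F(x)-f_S(x)],\qquad \sup_{x\ne x'}\frac{\mathrm{TV}(\nu_x,\nu_{x'})}{\|x-x'\|_p}.$$
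For arbitrary scores, the exponential mechanism $\nu_x(S)\propto e^{\beta f_S(x)}$ satisfies the standard bounds
$$\text{regret}\le(\log N)/\beta,\qquad \mathrm{TV}(\nu_x,\nu_{x'})\le\beta\,\Delta(x,x').\tag{1}$$
The first holds because the entropy of $\nu_x$ is at most $\log N$. The second follows by differentiating along the segment between the two score vectors.

We need three lemmas, which are proved in Appendix A.

**Lemma 1.** *Given a kernel with regret at most $\varepsilon/2$, there is a random map $s$ that always satisfies $f_{s(x)}(x)\ge F(x)-\varepsilon$ for all $x$, and such that*
$$\mathbb P[s(x)\ne s(x')]\le4\,\mathrm{TV}(\nu_x,\nu_{x'})+4\Delta(x,x')/\varepsilon.$$

**Lemma 2** (after Kindler et al., 2008). *Let $\xi\in[-1,1]^d$ have independent coordinates with density $\cos^2(\pi t/2)$. The laws of $\xi$ and $\xi+\delta$ are within total variation distance $\frac\pi2\|\delta\|_2$.*

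For admissible scores, evaluating a kernel at $x+\xi$ in place of $x$ adds at most $2k^{1/p}$ to its regret.

The next lemma is the main step. It discards most features in a stable way while keeping a good subset. It makes no useful stability claim about that subset itself.

**Lemma 3.** (Stable screening) *Let $2\le p<\infty$. Let $R\subseteq[d]$ contain each feature independently with probability $4^{-p}$. Any admissible scores have a kernel $\mu$ with regret at most $23k^{1/p}$ and the following property. If $P_x$ is the law of $S\cup R$, where $S\sim\mu_x$ is independent of $R$, then*
$$\mathrm{TV}(P_x,P_{x'})\le24p\,k^{1/2-1/p}\|x-x'\|_p.$$

**Theorem 1.** (Astute selection) *Let $f$ be $L$-Lipschitz in $\ell_p$. There is a random selector $s$, every realization of which is $\varepsilon$-faithful, such that for all $x,x'$,*
$$\mathbb P[s(x)\ne s(x')]\le C\,k^{\max\{1/p,1/2\}}\min\{p,\log d\}\,\frac{L\|x-x'\|_p}{\varepsilon}.$$

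*Proof.* Dividing $f$ and $\varepsilon$ by $L$, assume $L=1$. Fix $p,k,d$. Let $K$ be the infimum of the numbers $K'$ such that all admissible scores, on all subfamilies of $\mathcal K$, have a kernel with regret at most 1 and sensitivity at most $K'$. By (1), $K$ is finite.

The rescaling $f_S\mapsto f_S(\eta\,\cdot)/\eta$ preserves admissibility. So for any $\eta>0$, the same $K$ results from asking for regret $\eta$ and sensitivity $K'/\eta$. By Lemma 1, it suffices to bound $K$.

For $p\le2$, select a maximizer of $f_S(x+\xi)$. The regret is at most $2k^{1/p}$. By Lemma 2, the sensitivity is at most $\pi/2$. Thus $K\le\pi k^{1/p}$.

Now let $2\le p<\infty$. Fix $K'>K$ and put $\eta=25k^{1/p}$. For each $Y\subseteq[d]$ containing a member of $\mathcal S$, choose a kernel $\nu^Y$ for the subfamily $\{S\in\mathcal S:S\subseteq Y\}$, with regret at most $\eta$ and sensitivity at most $K'/\eta$. By evaluating it at $x_Y$, we may assume that it depends only on the coordinates in $Y$.

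Define a new kernel in two steps:

1. Draw $Y\sim P_x$ from Lemma 3.
2. Draw an independent $\xi$, and sample from $\nu^Y_{x+\xi}$.

Since $Y$ contains the planted subset, the regret is at most $23k^{1/p}+2k^{1/p}+\eta=2\eta$.

To bound the sensitivity, compare the kernel at $x$ and $x+\delta$. Lemma 3 bounds the change in the law of $Y$. It remains to bound the change in the second step, averaged over $Y=S\cup R\sim P_x$.

Given $S$ and $R$, first move the coordinates in $S$. By Lemma 2, this costs at most
$$\tfrac\pi2\|\delta_S\|_2\le\tfrac\pi2k^{1/2-1/p}\|\delta\|_p.$$
Moving the remaining coordinates costs at most $(K'/\eta)\|\delta_R\|_p$. By Jensen's inequality,
$$\mathbb E\|\delta_R\|_p\le\big(4^{-p}\|\delta\|_p^p\big)^{1/p}=\|\delta\|_p/4.$$
The sensitivity is therefore at most $25p\,k^{1/2-1/p}+K'/(4\eta)$.

This construction applies to all admissible scores. Multiplying by the regret bound $2\eta$ gives
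$$K\le1250\,p\sqrt k+K'/2.$$
Letting $K'\downarrow K$, we obtain $K\le2500\,p\sqrt k$.

Finally, suppose $p>q:=\max\{2,\log d\}$. Then $\|\cdot\|_p\le\|\cdot\|_q\le e\|\cdot\|_p$, so we can apply the result for exponent $q$. ∎

**Corollary 1.** *For $p<\infty$, every $L$-Lipschitz $f$, and all $\mathcal D$ and $r$, there is a deterministic $\varepsilon$-faithful selector with*
$$A_r(s,\mathcal D)\ge1-C\,p\,k^{\max\{1/p,1/2\}}Lr/\varepsilon.$$

*Proof.* Average Theorem 1 over a close pair, and fix a realization of $s$ that does at least as well as the mean. ∎

### 4.2 A Limit on the Astuteness of Every Selector

**Theorem 2.** (Optimality) *Consider the $L$-Lipschitz predictor*
$$f(x)=Lk^{1/p-1}\max_{S\in\mathcal K}\sum_{i\in S}x_i.$$
*There is a distribution $\mathcal D$ with independent nonnegative features such that every $\varepsilon$-faithful selector satisfies*
$$1-A_r(s,\mathcal D)\ge c\,\min\Big\{1,\ k^{\max\{1/p,1/2\}}\min\{p,\log(d/k)\}\frac{Lr}{\varepsilon}\Big\}.$$

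*Proof.* (Sketch; the full proof is in Appendix A.4.) Take geometrically distributed features on a lattice. Given one member of a close pair, its large coordinates tend to be smaller in the other member. A faithful selector mostly picks large coordinates, so the displacement on the selected set has a bias. On pairs that receive the same list, this bias cancels when the two points are exchanged. A bounded odd test function turns the bias into a lower bound on the probability of disagreement. ∎

The bound extends to random faithful selectors by averaging.

**Corollary 2.** *The supremum, over all $L$-Lipschitz $f$ and all $\mathcal D$, of the infimum of $1-A_r(s,\mathcal D)$ over $\varepsilon$-faithful $s$ is*
$$\Theta\Big(\min\Big\{1,\ k^{\max\{1/p,1/2\}}\min\{p,\log d\}\frac{Lr}{\varepsilon}\Big\}\Big)$$
*whenever $d\ge k^{1.1}$ or $p\le\max\{2,\log(d/k)\}$. The implied constants are absolute.*

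*Proof.* In these ranges, the coefficients in Theorems 1 and 2 agree up to a constant factor. Fix a realization of the selector as in Corollary 1. ∎

### 4.3 Astuteness under Probabilistic Lipschitzness

Probabilistic Lipschitzness of $f$ alone need not constrain $f$ at masked inputs. We therefore assume it for every masked predictor.

**Theorem 3.** (Cost of probabilistic Lipschitzness) *Suppose that $x\mapsto f(x_S)$ is $(L,r,\alpha)$-probabilistically Lipschitz for each $S\in\mathcal K$. Then some $\varepsilon$-faithful selector satisfies*
$$1-A_r(s,\mathcal D)\le N\alpha+C\,\frac{Lr}{\varepsilon}\log N.$$
*For every $p<\infty$ and $\alpha\in[0,1]$, there are $f$ and $\mathcal D$ satisfying the assumption for which every $\varepsilon$-faithful selector has*
$$1-A_r(s,\mathcal D)\ge c\,\min\Big\{1,\ N\alpha+\frac{Lr}{\varepsilon}\log N\Big\}.$$

*Proof.* (Sketch; the full proof is in Appendix A.5.) The upper bound combines a union bound, (1) and Lemma 1. To force the term $N\alpha$, we place the failures of different masks at different data points. To force the second term, we perturb the data so that any single feature identifies the point. Masks of size $k$ can then encode an instance of Theorem 2 with order $\log N$ selected features. ∎

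### 4.4 Connecting Selector Astuteness and Smoothness

The two assumptions constrain different things. A Lipschitz predictor ties the score of $S$ to the displacement of the $k$ features in $S$. Definition 3 ties it only to the full displacement, and only on the data. Since $\log N=\Theta(k\log(d/k))$, Theorems 1–3 give the cost of this difference. For finite $p$, the exponential mechanism attains the optimal rate under the probabilistic assumption. Under the deterministic assumption, its guarantee can be improved by a factor that is unbounded in $d$.

Corollaries 1 and 2 also hold if the selector must minimize $|f(x)-f(x_S)|$ to within $\varepsilon$. For the upper bound, round $f(x)$ to a point $t$ of a grid with spacing $\varepsilon/4$. Averaging over shifts of the grid gives a shift for which a close pair is rounded differently with probability at most $4Lr/\varepsilon$. Then apply Theorem 1 to $-|t-f(\cdot)|$ with tolerance $\varepsilon/2$. For the lower bound, the example in Theorem 2 has $f(x)=\max_Sf(x_S)$ on the data, so the two objectives coincide there.

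## 5 CONCLUSION AND LIMITATIONS

Smooth predictors admit astute explanations even when the explanation is a discrete list and the features interact arbitrarily. For finite $p$, the optimal worst-case guarantee is governed by the length of the list and stays bounded as the number of features grows. Probabilistic Lipschitzness cannot provide such a guarantee.

Our results describe what is possible without a computational budget. The selector is not claimed to be efficient, its constants are not optimized, and we report no experiments. We give no guarantee for particular trained selectors such as L2X, and we do not change the known bounds for attribution explainers. One regime remains open: when $\log(d/k)$ is much smaller than both $p$ and $\log d$, Theorems 1 and 2 differ by the factor $\min\{p,\log d\}/\log(d/k)$.

## A DETAILED PROOFS

### A.1 Lemma 1

Put
$$w_x(S)=\nu_x(S)\Big(1-\frac{F(x)-f_S(x)}{\varepsilon}\Big)_+.$$
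These weights sum to at least $1/2$, and $\|w_x-w_{x'}\|_1\le2\,\mathrm{TV}(\nu_x,\nu_{x'})+2\Delta(x,x')/\varepsilon$.

We use exponential clocks (see Buchbinder et al., 2013). Draw independent standard exponentials $E_S$ once, and let $s(x)$ minimize $E_S/w_x(S)$, breaking ties in a fixed order. Only sets of positive weight are selected, which gives the required score. Writing $w=w_x$ and $w'=w_{x'}$, for a set $S$ with both weights positive we have
$$\mathbb P[s(x)=s(x')=S]=\Big(\sum_T\max\Big\{\frac{w(T)}{w(S)},\frac{w'(T)}{w'(S)}\Big\}\Big)^{-1}\ge\frac{\min\{w(S),w'(S)\}}{\sum_T\max\{w(T),w'(T)\}}.$$
Summing over $S$ gives $\mathbb P[s(x)\ne s(x')]\le2\|w-w'\|_1$. ∎

### A.2 Lemma 2

Let $\varphi$ be the square root of the density of $\xi$. It is Lipschitz on $\mathbb R^d$. Its partial derivatives are orthogonal in $L^2$, and each has norm $\pi/2$. Hence $\|\varphi-\varphi(\cdot-\delta)\|_{L^2}\le\frac\pi2\|\delta\|_2$. By Cauchy–Schwarz, the left side is at least $\frac12\int|\varphi^2-\varphi(\cdot-\delta)^2|$. ∎

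### A.3 Lemma 3

**The optimization problem.** Define
$$g(u)=(1+u^{1/p})^p,\qquad \psi(u)=\int_0^ug(t)\,dt.$$
The function $g$ is increasing and concave, because $g'(u)=(1+u^{-1/p})^{p-1}$. Consequently,
$$\psi(u)\ge u,\qquad ug(u)\le2\psi(u),\qquad g(tu)\le tg(u)\quad(t\ge1).\tag{2}$$

Consider laws $\Gamma$ of a pair $(S,y)$, where $S\in\mathcal S$ and $y\in\mathbb R^d$ is supported on $S$. Let $P^\Gamma$ be the law of $S\cup R$, and let $Q$ be the law of $R$. Since $P^\Gamma\le4^{kp}Q$, we have $0\le\mathrm{KL}(P^\Gamma\|Q)\le2kp$.

Put $J=\lceil p\rceil$ and $\beta=pk^{1-1/p}$. For $j\in\{J,\dots,2J\}$, $i\in[d]$ and $\sigma=\pm1$, define
$$u_{i\sigma}=\mathbb E_\Gamma\big[\mathbf 1_{i\in S}\,e^{\sigma p(y_i-x_i)}\big],\qquad \Psi=2^{-j}\sum_{i,\sigma}\psi(u_{i\sigma}).$$
Over laws with finite $\Psi$, we minimize
$$G_{x,j}(\Gamma)=\beta\big(F(x)-\mathbb E_\Gamma f_S(y)\big)+\mathrm{KL}(P^\Gamma\|Q)+\Psi.$$

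**Regret.** The point mass at $(S^*,x_{S^*})$, where $S^*$ is optimal at $x$, has objective at most $2kp+2k\le3kp$. Here we used $\psi(1)\le2^p$.

For any $\Gamma$, the inequalities $|t|\le e^{|t|-1}$ and $2^{j/p}\le8$ give
$$\mathbb E\|y-x_S\|_p\le e^{-1}\Big(\sum_{i,\sigma}u_{i\sigma}\Big)^{1/p}\le3\Psi^{1/p}.$$
Young's inequality gives $3z^{1/p}\le z/(2p)+18$. Taking $z=\Psi/k$ yields $3\beta\Psi^{1/p}\le\Psi/2+18kp$. By admissibility,
$$G_{x,j}(\Gamma)\ge\beta\,\mathbb E_\Gamma[F(x)-f_S(x)]+\Psi/2-18kp.\tag{3}$$

Thus sublevel sets have bounded exponential moments. They are tight, and $f_S(y)$ is uniformly integrable on them. Under weak convergence the KL term is continuous and $\Psi$ is lower semicontinuous. A minimizer $\Gamma_{x,j}$ therefore exists. By (3), its value $V_j$ lies in $[-18kp,3kp]$, and
$$\mathbb E_{\Gamma_{x,j}}[F(x)-f_S(x)]\le21k^{1/p}.\tag{4}$$

Write $\Psi_j(x)$ for the value of $\Psi$ at this minimizer. Using $\Gamma_{x,j}$ in the problem with index $j+1$ shows that $V_{j+1}\le V_j-\Psi_j(x)/2$. Telescoping gives
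$$\frac1J\sum_{j=J}^{2J-1}\Psi_j(x)\le42k.\tag{5}$$

**Stability.** Let $x'=x+\delta$ with $\delta\neq0$, and put
$$\zeta=\max\{\|\delta\|_\infty,\ k^{-1/p}\|\delta\|_p\}.$$
Assume first that $p\zeta\le1/2$. Fix $j$. Let $\Gamma,\Gamma'$ be the minimizers at $x,x'$, and let $P,P'$ be the corresponding laws of $S\cup R$.

For each $(i,\sigma)$, write $u_{i\sigma}=ab$, where $a=\mathbb E_\Gamma[\mathbf 1_{i\in S}e^{\sigma py_i}]$ and $b=e^{-\sigma px_i}$. Define $a',b'$ in the same way from $\Gamma',x'$.

For $\bar P=(1-t)P+tP'$, Pinsker's inequality gives
$$(1-t)\mathrm{KL}(P\|Q)+t\,\mathrm{KL}(P'\|Q)-\mathrm{KL}(\bar P\|Q)=(1-t)\mathrm{KL}(P\|\bar P)+t\,\mathrm{KL}(P'\|\bar P)\ge2t(1-t)\mathrm{TV}(P,P')^2.$$
Compare $\Gamma$ with $(1-t)\Gamma+t\Gamma'$ in $G_{x,j}$, divide by $t$, and let $t\downarrow0$. We obtain
$$2\,\mathrm{TV}(P,P')^2\le\beta(\mathbb E_\Gamma-\mathbb E_{\Gamma'})f_S(y)+\mathrm{KL}(P'\|Q)-\mathrm{KL}(P\|Q)+2^{-j}\sum_{i,\sigma}b\,g(ab)(a'-a).$$
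Adding the same inequality with the two points exchanged cancels the scores and the KL terms:
$$4\,\mathrm{TV}(P,P')^2\le\sum_{i,\sigma}2^{-j}\big(b\,g(ab)-b'g(a'b')\big)(a'-a).\tag{6}$$

Consider a nonzero summand. By symmetry, assume $a'>a$. Put
$$u=a'b',\quad \tau=1-\frac a{a'},\quad h=p|\delta_i|,\quad w=2^{-j}ug(u),\quad \omega=\frac{ug'(u)}{g(u)}=\frac1{1+u^{-1/p}}.$$
Since $b\le e^hb'$, (2) and concavity give
$$b\,g(ab)\le e^{2h}b'g((1-\tau)u)\le e^{2h}b'g(u)(1-\tau\omega).$$
The summand is therefore at most
$$w\tau(e^{2h}-1-\tau\omega)\le\frac{w(e^{2h}-1)^2}{4\omega}\le4h^2w(1+u^{-1/p}),$$
where the last step uses $h\le1/2$.

If $u\ge1$, then $wu^{-1/p}\le w$. If $u<1$, then $2^{-j}g(u)\le1$, so $w\le u$ and $wu^{-1/p}\le w^{1-1/p}$. Using $|\delta_i|\le\zeta$ and Young's inequality, the summand is at most
$$4p^2\delta_i^2\big(2w+w^{1-1/p}\big)\le4p^2\zeta^2\big(3w+(|\delta_i|/\zeta)^p\big).$$
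By (2), the values $w$ sum to at most $2\Psi_j(x)+2\Psi_j(x')$. Also $\sum_{i,\sigma}(|\delta_i|/\zeta)^p\le2k$. Hence (6) gives
$$\mathrm{TV}(P,P')^2\le p^2\zeta^2\big(6\Psi_j(x)+6\Psi_j(x')+2k\big).$$

Choose $j$ uniformly from $\{J,\dots,2J-1\}$ and sample from $\Gamma_{x,j}$. Let $\mu^0_x$ and $P^0_x$ be the resulting laws of $S$ and $S\cup R$. By (5) and Jensen's inequality,
$$\mathrm{TV}(P^0_x,P^0_{x+\delta})\le\sqrt{506k}\;p\zeta\le23p\sqrt k\,\zeta.\tag{7}$$
Subdividing the segment removes the assumption $p\zeta\le1/2$. Since $P^0_x(S)=(1-4^{-p})^{d-k}\mu^0_x(S)$ for $S\in\mathcal S$, the kernel $\mu^0$ is continuous.

**The largest coordinates.** Let $\mu_x=\mathbb E_\xi\,\mu^0_{x+\xi}$. By (4), its regret is at most $23k^{1/p}$.

Split any $\delta$ as $\delta^{(1)}+\delta^{(2)}$, where $\delta^{(1)}$ keeps the $k$ coordinates of largest absolute value. Then
$$\|\delta^{(1)}\|_2\le k^{1/2-1/p}\|\delta\|_p,\qquad \|\delta^{(2)}\|_\infty\le k^{-1/p}\|\delta\|_p.$$
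Apply Lemma 2 to the move by $\delta^{(1)}$, and (7) to the move by $\delta^{(2)}$. The total is at most $(\pi/2+23p)k^{1/2-1/p}\|\delta\|_p$, which proves the lemma. ∎

### A.4 Theorem 2

**The distribution.** Put $B=\min\{\lfloor d/k\rfloor,\lfloor2^p\rfloor\}$ and $n=kB$. Then $B\ge2$, $B^{1/p}\le2$ and $\log B\ge\frac13\min\{p,\log(d/k)\}$. Set
$$(m,v)=\begin{cases}(1,\,1),&p<2,\\(n,\,2\sqrt k),&p\ge2,\end{cases}\qquad h=rm^{-1/p}.$$
In both cases,
$$vhk^{1/p}\ge r\,k^{\max\{1/p,1/2\}},\qquad m/B\ge v^2/4.\tag{8}$$

Let $\gamma\in(0,1/8]$ be an absolute constant, to be fixed at the end. The constants $C$ below do not depend on $\gamma$. Define
$$b=\min\Big\{\frac{\gamma^2}{v},\ \frac{\gamma^3Lhk^{1/p}\log B}{5\varepsilon}\Big\},\qquad H=\frac{\gamma\log B}{b}.$$
Note that $1\le v\le H/5$.

Let $\mathcal D$ be the law of $x=hX$. Here $X_1,\dots,X_n$ are independent, with $\mathbb P[X_i=j]\propto e^{-bj}$ for integers $j\ge0$, and the other coordinates are zero.

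The predictor is $L$-Lipschitz by Hölder's inequality. On the data, $f(x_S)=Lhk^{1/p-1}\sum_{i\in S}X_i$. So faithfulness of $S=s(x)$ implies
$$\sum_{i\in S}X_i\ge\max_{T\in\mathcal K}\sum_{i\in T}X_i-\gamma^2kH/5.\tag{9}$$

**Close pairs.** From now on, probabilities refer to a close pair $(hX,hX')$. Put $\delta=X-X'$ and $a_i=\min\{X_i,X'_i\}$. Closeness means $\|\delta\|_p\le m^{1/p}$. This implies $\|\delta\|_2^2\le m$, and $\|\delta_T\|_2\le v$ for all $T\in\mathcal K$.

Since $X_i+X'_i=2a_i+|\delta_i|$, the variables $a_1,\dots,a_n,\delta$ are independent. We have $\mathbb P[a_i\ge j]=e^{-2bj}$ for integers $j\ge0$, and each allowed $\delta$ has weight $e^{-b\|\delta\|_1}$. We claim that
$$\mathbb E\|\delta\|_2^2\ge m/20.\tag{10}$$

For $p<2$, this holds because the $2n$ signed unit vectors together outweigh zero. For $p\ge2$, all of $\{-1,0,1\}^n$ is allowed, so the total weight is at least $2.9^n$. The number of integer vectors with $\|\delta\|_1\le n/10$ is at most
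$$e^{n/5}\Big(\sum_{j\in\mathbb Z}e^{-2|j|}\Big)^n\le1.7^n.$$
Since $n\ge2$, these vectors have probability at most $1/2$. Now (10) follows from $\|\delta\|_2^2\ge\|\delta\|_1$.

Let $G=\{i:X_i\ge v\}$. Given $X$, the law of $\delta$ is proportional to $e^{b\sum_i\delta_i}$ on the allowed vectors with $\delta\le X$. The constraint $\delta_i\le X_i$ is automatic for $i\in G$. This has two consequences.

- **(a)** Given $X$, the coordinates $(\delta_i)_{i\in G}$ are exchangeable.
- **(b)** Given $X$ and all $t_i=|\delta_i|$, the nonzero ones have independent signs, with means $\tanh(bt_i)$.

**Most selected coordinates are large.** Call $i$ *low* if $X_i<4H/5$, and let $\ell$ count the low coordinates in $S$. Split $[n]$ into $k$ groups of size $B$. Let $M$ count the groups that have no coordinate with $a_i\ge H$.

At least $\ell-M$ coordinates with $X_i\ge H$ lie outside $S$. Exchanging them for low coordinates and using (9) gives $\ell\le M+\gamma^2k$. Since $\mathbb P[a_i<H]\le1-e^{-4bH}=1-B^{-4\gamma}$,
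$$\mathbb EM/k\le(1-B^{-4\gamma})^B\le(4\gamma\log B)^2e^{-(B-2)/\sqrt B}\le C\gamma^2.$$
Thus $\mathbb E\ell\le C\gamma^2k$. Moreover $\mathbb P[a_i<v]\le4bv\le4\gamma^2$, so Chebyshev's inequality gives $\mathbb P[|G|<n/2]\le64\gamma^2/n$.

Define
$$U=\sum_{i\in S,\ i\text{ not low}}\delta_i^2,\qquad W=\sum_{i\in S\cap G,\ i\text{ low}}\delta_i^2.$$
Both index sets are subsets of $G$ determined by $X$. Independence of $a$ and $\delta$, together with (10), gives $\mathbb E\|\delta_G\|_2^2\ge m/40$. By (a),
$$\mathbb EU\ge\frac1n\mathbb E\big[(k-\ell)\|\delta_G\|_2^2\big]\ge\frac mB\Big(\frac1{40}-C\gamma^2\Big),\tag{11}$$
$$\mathbb EW\le m\Big(\frac{2\,\mathbb E\ell}{n}+\mathbb P[|G|<n/2]\Big)\le C\gamma^2\frac mB.\tag{12}$$

**The test statistic.** Draw an independent $\theta$ uniformly from $[2H/5,3H/5]$, and put
$$Z=\sum_{i\in s(x)}\big((X_i-\theta)_+-(X'_i-\theta)_+\big).$$
On the event $s(x)=s(x')$, exchanging the two points negates $Z$. A close pair is exchangeable, so
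$$1-A_r(s,\mathcal D)\ge\mathbb E\sin(Z/v).\tag{13}$$

Let $I=\{i\in S:X_i>\theta\}$ and $Z_0=\sum_{i\in I}\delta_i$. Coordinate $i$ contributes to $Z-Z_0$ only if $|X_i-\theta|<t_i$, and then it contributes at most $t_i$ in absolute value. Such a coordinate is low and belongs to $G$. Given the pair, this event has probability at most $10t_i/H$. By (12),
$$\mathbb E|Z-Z_0|\le\frac{10}{H}\,\mathbb EW\le C\gamma\,\frac{bm}{B}.\tag{14}$$

Since $I\subseteq G$, property (b) gives
$$\mathbb E[\sin(Z_0/v)\mid X,t,\theta]=\operatorname{Im}\prod_{j\in I}\big(\cos(t_j/v)+\mathrm i\tanh(bt_j)\sin(t_j/v)\big).$$
Recall that $\sum_{j\in I}t_j^2\le v^2$ and $bv\le1/64$. The modulus of the product is at least $1-\sum_{j\in I}t_j^2/(2v^2)\ge1/2$. The argument of factor $j$ is $\arctan(\tanh(bt_j)\tan(t_j/v))$, which lies between $bt_j^2/(2v)$ and $2bt_j^2/v$. In particular, the arguments sum to at most 1.

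The set $I$ contains every selected coordinate that is not low. Using $\sin z\ge z/2$ on $[0,1]$, the conditional expectation is therefore at least $bU/(8v)$. Combining this with (11), (13) and (14) gives
$$1-A_r(s,\mathcal D)\ge\frac{bm}{vB}\Big(\frac1{320}-C\gamma\Big).$$
Fix $\gamma$ so that the bracket is at least $1/640$. By (8), the right side is at least $bv/2560$. The definition of $b$, the first inequality in (8) and the bound on $\log B$ complete the proof. ∎

### A.5 Theorem 3

**Upper bound.** By a union bound, a close pair has $\Delta(x,x')\le Lr$ with probability at least $1-N\alpha$. Apply (1) with $\beta=2(\log N)/\varepsilon$, followed by Lemma 1. On these pairs the disagreement probability is at most $(8\log N+4)Lr/\varepsilon$. Fix a realization of the selector that does at least as well as the mean.

For the lower bound, it suffices to force each of the two terms separately. Call a countable subset of $\mathbb R^d$ *generic* if all coordinates of all its points are nonzero and distinct. On such a set, $x_S$ determines both $x$ and $S$. We may therefore prescribe the scores $f(x_S)$ arbitrarily, and set $f=0$ elsewhere.

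**The term $N\alpha$.** Take generic points $x^T$, indexed by $T\in\mathcal K$, in a ball of radius $r/2$. Fix $S_0\in\mathcal K$ and define
$$f\big((x^T)_S\big)=\begin{cases}2\varepsilon,&S=S_0,\\4\varepsilon,&S=T\ne S_0,\\0,&\text{otherwise.}\end{cases}$$
Faithfulness forces $s(x^T)=T$.

Put $q=\frac12\min\{1,(N-1)\alpha\}$. Give $x^{S_0}$ mass $1-q$ and each other point mass $q/(N-1)$. All pairs are close. Each score differs between the two points with probability at most $2q/(N-1)\le\alpha$, so the assumption holds. The selector disagrees with probability at least $2q(1-q)\ge\frac14\min\{1,N\alpha\}$.

**The term $(Lr/\varepsilon)\log N$.** Put $k'=\max\{1,\lfloor\log_4N\rfloor\}$. Then $2k'\le d$, $\binom{2k'}{k'}\le N$ and $k'\ge c\log N$. Let $h=2^{-1/(2p)}r$, so that $r/2<h<r<2^{1/p}h$.

Take the example $(f',\mathcal D')$ of Appendix A.4 in $\ell_1$, with $2k'$ features, list size $k'$, Lipschitz constant $L/2$ and radius $h$. Its points lie in $h\mathbb Z^{2k'}\subseteq\mathbb R^d$. Its close pairs are equal points or lattice neighbors. All other pairs are at $\ell_p$ distance at least $2^{1/p}h$.

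Move each point $y$ slightly to a point $\tilde y\in\mathbb R^d$, so that the resulting set is generic. Make the moves small enough that neighbors have $\ell_p$ distance in $[h/2,r]$, and all other distinct pairs have distance greater than $r$. Let $\mathcal D$ be the image of $\mathcal D'$. The two laws of close pairs then correspond exactly.

Choose a surjection $\Pi$ from $\mathcal K$ onto the $k'$-subsets of $[2k']$, and set $f(\tilde y_S)=f'(y_{\Pi(S)})$. Between neighbors, every score changes by at most $Lh/2\le L\|\tilde y-\tilde y'\|_p$. So the assumption holds with $\alpha=0$.

If $s$ is $\varepsilon$-faithful to $f$, then $y\mapsto\Pi(s(\tilde y))$ is $\varepsilon$-faithful to $f'$ on the support of $\mathcal D'$. Extend it elsewhere by an exact maximizer. Whenever this selector disagrees on a pair, so does $s$. Theorem 2 now gives
$$1-A_r(s,\mathcal D)\ge c\min\{1,\,k'Lr/\varepsilon\},$$
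which is the required bound because $k'\ge c\log N$. ∎
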